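# A Short Proof and a Correction of the Mistake Bound for Online Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hoi, Wang, Zhao and Jin stated a mistake bound for their **Online Feature Selection** (OFS) algorithm, which learns a linear classifier with at most $B$ non-zero weights. The bound cannot be proved at full strength, because it is false as stated. It needs the further condition $2\eta-\eta^2G^2\le 2G$ on the step size $\eta$ and the slope parameter $G$ of the loss. This condition is automatic for the hinge loss with $G=1$, and we show that no weaker condition on $\eta$ and $G$ suffices. Under it we prove the bound, with its original constants, from a single tangent line inequality. The proof is short because the bound turns out to be at least the number of trials. We therefore also give a short proof of a different, non-trivial mistake bound for the same algorithm.

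## Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

## General Terms

Algorithms, Theory

## Keywords

Feature Selection, Online Learning, Mistake Bounds

## 1. INTRODUCTION

In online feature selection, a learner classifies a stream of examples using a limited number of features for each prediction. The OFS algorithm of Hoi, Wang, Zhao and Jin [2] takes a gradient step, projects onto a Euclidean ball, and keeps the largest weights. Theorem 1 of [2] bounds its mistakes in terms of the loss of the best classifier in an $L_1$ ball. The argument given there tracks the distance to that classifier through all three operations, using the generalized Pythagorean inequality and a sparse approximation estimate from [1].

In this paper we look for a simpler proof. The statement first has to be corrected, since it already fails for the exponential loss. We determine exactly the pairs $(\eta,G)$ for which it is true, and for all of them we prove it in a few lines. The proof uses no potential function and no estimate for the projection or the truncation. It also shows that, for these pairs, the bound says no more than that the learner errs at most once per trial. To supply an informative guarantee, we prove a separate bound that does not depend on the dimension.

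Section 2 describes earlier work. Section 3 gives a counterexample and the short proof. Section 4 shows that the correction is sharp, examines other readings of the statement, and proves the non-trivial bound. Section 5 concludes.

## 2. RELATED WORK

The relevant literature concerns online feature selection and the analysis of truncated gradient methods.

The closest work is [2], from which we take the algorithm and the statement. A journal version appeared as [7]; our claims refer to the text of [2]. Wu et al. [8] proposed a second-order method for the same problem, and Zhai et al. [9] gave regret analyses for truncated adaptive subgradient methods. These are different algorithms. We know of no earlier correction of the bound in [2], and of no argument for it other than its authors'.

The proof of our Theorem 3 is assembled from known ideas. Telescoping the squared distance to a comparator is the standard analysis of online gradient descent [10], and the weight decay and projection in OFS come from Pegasos [5]. Langford, Li and Zhang [3] charge the cost of sparsification in each trial to the $L_1$ norm of the comparator, for a rule that shrinks weights without a hard budget. Comparing discarded coordinates with retained ones is standard for hard thresholding; see Shen and Li [6] and Liu and Barber [4]. None of our proofs invokes a result from these papers.

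## 3. THE MISTAKE BOUND

### 3.1 Problem Setting

The examples are $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t=1,\dots,T$, with $\|\mathbf x_t\|_2\le1$. We write $\mathbf v_t=y_t\mathbf x_t$. The parameters are $\lambda,\eta>0$ and an integer $1\le B\le d$. For a vector $\mathbf w$, let $\mathbf w^B$ keep $B$ entries of largest absolute value and replace the others by zero.

**Algorithm 1** OFS (Algorithm 3 of [2])

Start from $\mathbf w_1=0$. In trial $t$, predict $\mathrm{sgn}(\mathbf w_t^\top\mathbf x_t)$ and receive $y_t$. If $\mathbf w_t^\top\mathbf v_t>1$, set $\mathbf w_{t+1}=(1-\lambda\eta)\mathbf w_t$. Otherwise set

$$
\begin{aligned}
\widetilde{\mathbf w}_{t+1}&=(1-\lambda\eta)\mathbf w_t+\eta\mathbf v_t,\\
\widehat{\mathbf w}_{t+1}&=\min\Big\{1,\frac{1}{\sqrt\lambda\,\|\widetilde{\mathbf w}_{t+1}\|_2}\Big\}\widetilde{\mathbf w}_{t+1},\\
\mathbf w_{t+1}&=\widehat{\mathbf w}_{t+1}^B.
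\end{aligned}
$$

Let $M$ be the number of mistakes, under any fixed convention for $\mathrm{sgn}(0)$. A *loss* is a convex non-increasing function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$. At a kink, $\ell'$ may be any subgradient. For $G\ge0$, put

$$
R=\frac{\sqrt d}{\lambda},\qquad
\Omega=2\eta-\eta^2G^2-\frac{4\xi_2d}{\sqrt{B+1}\,\lambda}-\frac{\xi_2^2d}{\lambda(B+1)}.
$$

Theorem 1 of [2] asserts that, for every loss with $|\ell'(1)|\ge G$,

$$
M\le\frac1\Omega\min_{\|\mathbf w\|_1\le R}\Big\{\|\mathbf w\|_2^2+2\sum_{t=1}^T\ell(\mathbf w^\top\mathbf v_t)\Big\}.\tag{1}
$$

The assumption $\Omega>0$ is implicit in this assertion.

The number $\xi_2$ is defined in [2] as an absolute constant for which $\|\mathbf x-\mathbf x^m\|_2\le\xi_2\|\mathbf x\|_1/\sqrt{m+1}$ for all $\mathbf x$ and $m\ge1$. Taking $\mathbf x=(1,1)$ and $m=1$ shows that $\xi_2\ge1/\sqrt2$. Our results hold for every fixed number $\xi_2\ge1/\sqrt2$. Since $B+1\le2d$, we have

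$$
\Omega\le2\eta-\eta^2G^2-2R.\tag{2}
$$

### 3.2 Analysis

#### *3.2.1 A Simple Counterexample*

Take $\ell(z)=e^{-z}$, $G=1/e$ and $\eta=2$, with any $B$ and $d$. Then $2\eta-\eta^2G^2=4-4/e^2>3$, so $\Omega>3$ for large $\lambda$. Choosing $\mathbf w=0$ in (1) would give $M\le2T/3$ on every sequence. But a single example whose label differs from $\mathrm{sgn}(0)$ has $M=T=1$.

Thus (1) needs a further hypothesis. The failure is not caused by ties or short sequences: Section 4.1 gives arbitrarily long counterexamples in which every margin after the first is strictly negative.

#### *3.2.2 A Tangent Line Approach*

THEOREM 1. *Let $\ell$ be a loss with $|\ell'(1)|\ge G$, and let $\Omega>0$. If*

$$
2\eta-\eta^2G^2\le2G,\tag{3}
$$

*then (1) holds on every sequence.*

PROOF. For all $z$ we have

$$
\ell(z)\ge G(1-z).\tag{4}
$$

For $z\le1$ this follows from the tangent line at $1$, since $\ell(1)\ge0$ and $\ell'(1)\le-G$. For $z>1$ it follows from $\ell\ge0$. Setting $z=0$ gives $G\le1$. If $\|\mathbf w\|_1\le R$, then $\mathbf w^\top\mathbf v_t\le R$, so (4), (3) and (2) give

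$$
2\ell(\mathbf w^\top\mathbf v_t)\ \ge\ 2G-2R\ \ge\ 2\eta-\eta^2G^2-2R\ \ge\ \Omega .
$$

Summing over $t$ shows that the right side of (1) is at least $T$, and $T\ge M$. □

Since $2\eta-\eta^2G^2\le1/G^2$, condition (3) holds for every step size when $G\ge2^{-1/3}$. In particular, for the hinge loss $h(z)=\max\{0,1-z\}$ with $G=1$, Theorem 1 is the statement of [2] with nothing added. Condition (3) also holds whenever $\eta\le G$.

## 4. SHARPNESS AND FURTHER RESULTS

The proof of Theorem 1 does not depend on this section. Here we show that its hypothesis cannot be relaxed and ask what else can be guaranteed for OFS.

### 4.1 Result I: Necessity of the Condition

We construct a sequence that is separated by the first feature, and on which OFS never selects that feature.

PROPOSITION 1. *Let $B<d$, $\Omega>0$, $\lambda\ge4(B+1)$ and $0<\alpha<1$. There is an infinite sequence of unit-norm examples with $\mathbf e_1^\top\mathbf v_1=0$ such that, for all $t\ge2$,*

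$$
\mathbf e_1^\top\mathbf v_t=\alpha\qquad\text{and}\qquad\mathbf w_t^\top\mathbf v_t<0 .
$$

PROOF. From $\Omega>0$ and $d\ge B+1$ we get

$$
\lambda\eta>\frac{2\xi_2d}{\sqrt{B+1}}\ge\sqrt{2(B+1)}\ge\sqrt B+1\ge2 .
$$

Hence $\lambda\eta-1\ge\sqrt B$, and also $\lambda\eta-1\ge\lambda\eta/2\ge\eta\sqrt{\lambda(B+1)}$. Together these give

$$
(\lambda\eta-1)c\ge\eta\sqrt B,\qquad\text{where }c=\min\Big\{\eta,\sqrt{\tfrac{B}{\lambda(B+1)}}\Big\}.
$$

Let $\mathbf s=(\mathbf e_2+\dots+\mathbf e_{B+1})/\sqrt B$ and $\beta=\sqrt{1-\alpha^2}$. Take all labels equal to $+1$, with

$$
\mathbf v_1=\mathbf s,\qquad \mathbf v_t=\alpha\mathbf e_1+(-1)^{t+1}\beta\mathbf s\quad(t\ge2).
$$

We show by induction that $\mathbf w_t=(-1)^tc_t\mathbf s$ with $c_t\ge c$ for all $t\ge2$. For $t=2$ this holds with $c_2=\min\{\eta,1/\sqrt\lambda\}$. If it holds for $t$, then $\mathbf w_t^\top\mathbf v_t=-\beta c_t<0$, and

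$$
\widetilde{\mathbf w}_{t+1}=\eta\alpha\mathbf e_1+(-1)^{t+1}b\,\mathbf s,\qquad b=(\lambda\eta-1)c_t+\eta\beta\ge\eta\sqrt B .
$$

Coordinates $2,\dots,B+1$ have absolute value $b/\sqrt B>\eta\alpha$. The projection only rescales, so truncation removes exactly the first coordinate. Moreover $\|\widetilde{\mathbf w}_{t+1}\|_2^2\le b^2(B+1)/B$, and therefore

$$
c_{t+1}=\min\Big\{b,\frac{b}{\sqrt\lambda\,\|\widetilde{\mathbf w}_{t+1}\|_2}\Big\}\ge c.\qquad\square
$$

THEOREM 2. *Let $B<d$.*

*(a) Fix a loss $\ell$, and suppose that $\Omega>0$ and $\lambda\ge4(B+1)$. Then (1) holds on every sequence if and only if $\Omega\le2\ell(R)$. In that case its right side is always at least $T$.*

*(b) Suppose that $\eta>0$ and $G\in[0,1]$ violate (3). For every sufficiently large $\lambda$ we have $\Omega>0$, and (1) fails on some sequence for some loss with $|\ell'(1)|=G$.*

PROOF. (a) If $\Omega\le2\ell(R)$, then $2\ell(\mathbf w^\top\mathbf v_t)\ge\Omega$ whenever $\|\mathbf w\|_1\le R$, so the right side of (1) is at least $T$. Conversely, apply (1) to the sequence of Proposition 1 with $\mathbf w=R\mathbf e_1$. This gives

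$$
\Omega(T-1)\le R^2+2+2(T-1)\ell(\alpha R).
$$

Divide by $T-1$ and let $T\to\infty$. Then let $\alpha\to1$ and use the continuity of $\ell$.

(b) Since (3) fails, $G<1$. As $\lambda\to\infty$, we have $R\to0$ and $\Omega\to2\eta-\eta^2G^2>2G$. Thus for large $\lambda$ we have $\lambda\ge4(B+1)$, $R<1$, $G(1+R)\le1$ and $\Omega>2G$. The function

$$
\ell(z)=\max\{1-z/R,\ G(1+R-z),\ 0\}
$$

is then a loss with $\ell'(1)=-G$ and $\ell(R)=G$. By (a), inequality (1) fails for it. □

By (4), no loss admits $G>1$. Theorems 1 and 2(b) therefore show that the statement of [2] is true for a pair $(\eta,G)$ exactly when (3) holds. This characterization quantifies over the loss and the remaining parameters. We do not classify individual losses with $\Omega>2\ell(R)$ when $\lambda<4(B+1)$ or $B=d$.

### 4.2 Result II: Other Readings of the Statement

The argument in [2] differs from the statement there in three ways. It uses $G$ as an upper bound on the norm of the update direction, it produces the coefficient $2\eta$ in front of the losses, and it takes comparators of $L_1$ norm up to $\sqrt{d/\lambda}$. One may ask whether (1) is simply misprinted.

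Our method covers the first two changes. The first update direction is $\mathbf v_1$, which can have norm one, so this reading requires $G\ge1$.

PROPOSITION 2. *Let $G\ge1$ and $\Omega>0$, and let $\ell$ be a loss with $|\ell'(0)|\le G$. Then (1) holds, and it remains true with $2\eta$ in place of the coefficient $2$.*

PROOF. By (2), $0<\Omega\le G^{-2}-2R$. Hence $\Omega\le1$ and $R\le GR\le1/2$. For $\|\mathbf w\|_1\le R$, monotonicity and the tangent line at $0$ give $\ell(\mathbf w^\top\mathbf v_t)\ge\ell(R)\ge1-GR$. Now

$$
2(1-GR)\ge1\ge\Omega,\qquad 2\eta(1-GR)\ge2\eta-\eta^2G^2-R^2\ge\Omega .
$$

In both versions the right side of (1) is therefore at least $T$. □

The third change makes the bound false even for the hinge loss with $G=\eta=1$, where the first two changes have no effect on the statement. Take $\lambda=4(B+1)$ and $d=4\lambda$. Then $\sqrt{d/\lambda}=2$, and for large $B$,

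$$
\Omega=1-\frac{16\xi_2}{\sqrt{B+1}}-\frac{4\xi_2^2}{B+1}\ge\frac12 .
$$

On the sequence of Proposition 1 with $\alpha=1/2$, the comparator $2\mathbf e_1$ has total hinge loss $1$. The bound would give $M\le12$ for every $T$, whereas $M\ge T-1$.

This example locates a gap in the argument of [2]. That argument treats the update as a gradient step for $\ell$ alone and does not account for the factor $1-\lambda\eta$. When $B<d$ and $\Omega>0$, this factor is less than $-1$.

### 4.3 Result III: A Non-trivial Mistake Bound

The experiments in [2] use $\lambda=0.01$ and $\eta=0.2$, for which $\Omega<0$ by (2). The following bound applies in the natural range $\lambda\eta\le1$. It accounts for the step size, the weight decay and the truncation in every trial.

THEOREM 3. *Let $\lambda\eta\le1$. For every sequence and every $\mathbf u$ with $\|\mathbf u\|_2\le1/\sqrt\lambda$,*

$$
M\le\sum_{t=1}^Th(\mathbf u^\top\mathbf v_t)+\frac{\|\mathbf u\|_2^2}{2\eta}
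+T\Big(\frac\eta2+\frac{\lambda\|\mathbf u\|_2^2}{2}+\frac{\|\mathbf u\|_1}{\eta\sqrt{\lambda(B+1)}}\Big).
$$

PROOF. Let $D_t=\|\mathbf w_t-\mathbf u\|_2^2$, and let $m_t\in\{0,1\}$ indicate a mistake in trial $t$. We claim that

$$
D_{t+1}\le D_t+2\eta\big(h(\mathbf u^\top\mathbf v_t)-m_t\big)+\eta^2+\lambda\eta\|\mathbf u\|_2^2+\frac{2\|\mathbf u\|_1}{\sqrt{\lambda(B+1)}}.\tag{5}
$$

The vector $(1-\lambda\eta)\mathbf w_t-\mathbf u$ is a convex combination of $\mathbf w_t-\mathbf u$ and $-\mathbf u$, so

$$
\|(1-\lambda\eta)\mathbf w_t-\mathbf u\|_2^2\le D_t+\lambda\eta\|\mathbf u\|_2^2 .
$$

If $\mathbf w_t^\top\mathbf v_t>1$, then $m_t=0$ and this proves (5). Otherwise $(1-\lambda\eta)\mathbf w_t^\top\mathbf v_t\le1-m_t$, and expanding the square gives

$$
\|\widetilde{\mathbf w}_{t+1}-\mathbf u\|_2^2\le D_t+\lambda\eta\|\mathbf u\|_2^2+2\eta(1-m_t-\mathbf u^\top\mathbf v_t)+\eta^2 .
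$$

The same bound holds for $\widehat{\mathbf w}_{t+1}$, which is the projection of $\widetilde{\mathbf w}_{t+1}$ onto a ball containing $\mathbf u$. The discarded part $\mathbf r=\widehat{\mathbf w}_{t+1}-\mathbf w_{t+1}$ is orthogonal to $\mathbf w_{t+1}$, so

$$
D_{t+1}=\|\widehat{\mathbf w}_{t+1}-\mathbf u\|_2^2+2\mathbf u^\top\mathbf r-\|\mathbf r\|_2^2
\le\|\widehat{\mathbf w}_{t+1}-\mathbf u\|_2^2+2\|\mathbf u\|_1\|\mathbf r\|_\infty .
$$

Each of the $B$ retained entries has absolute value at least $\|\mathbf r\|_\infty$. Hence $(B+1)\|\mathbf r\|_\infty^2\le\|\widehat{\mathbf w}_{t+1}\|_2^2\le1/\lambda$, which proves (5). Now sum (5) over $t$, use $D_1=\|\mathbf u\|_2^2$ and $D_{T+1}\ge0$, and divide by $2\eta$. □

By (4), $h$ may be replaced by $\ell/G$ for any loss with $|\ell'(1)|\ge G>0$. To see that the bound is informative, take $\eta=\lambda=\varepsilon=(B+1)^{-1/5}$. For $\|\mathbf u\|_2\le\varepsilon^{-1/2}$ it gives

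$$
\frac MT\le\frac1T\sum_{t=1}^Th(\mathbf u^\top\mathbf v_t)+\frac{\|\mathbf u\|_2^2}{2\varepsilon T}+\frac\varepsilon2\big(1+\|\mathbf u\|_1\big)^2 .
$$

For comparators of bounded $L_1$ norm, the long-run mistake rate thus exceeds the average hinge loss by at most $O(B^{-1/5})$, uniformly in $d$.

## 5. CONCLUSIONS

The mistake bound of [2] is false in the generality in which it was stated. It is true for a pair $(\eta,G)$ exactly when $2\eta-\eta^2G^2\le2G$, and it then follows from one tangent line and $M\le T$. The algorithm nevertheless has a non-trivial guarantee, independent of the dimension. We have not determined whether the rate $B^{-1/5}$ in that guarantee is optimal.

## 6. REFERENCES

[1] D. Donoho. Compressed sensing. *IEEE Trans. on Information Theory*, 52(4):1289–1306, 2006.

[2] S. C. H. Hoi, J. Wang, P. Zhao, and R. Jin. Online feature selection for mining big data. In *BigMine*, 2012.

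[3] J. Langford, L. Li, and T. Zhang. Sparse online learning via truncated gradient. *J. Mach. Learn. Res.*, 10:777–801, 2009.

[4] H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841, 2018.

[5] S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: Primal estimated sub-gradient solver for SVM. In *ICML*, pages 807–814, 2007.

[6] J. Shen and P. Li. A tight bound of hard thresholding. arXiv:1605.01656, 2016.

[7] J. Wang, P. Zhao, S. C. H. Hoi, and R. Jin. Online feature selection and its applications. *IEEE Trans. Knowl. Data Eng.*, 26(3):698–710, 2014.

[8] Y. Wu, S. C. H. Hoi, T. Mei, and N. Yu. Large-scale online feature selection for ultra-high dimensional sparse data. arXiv:1409.7794, 2014.

[9] T. Zhai, H. Wang, F. Koriche, and Y. Gao. Online feature selection by adaptive sub-gradient methods. In *ECML PKDD*, 2018.

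[10] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.
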